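# A Short Proof of Local Convergence of the Iteratively Preconditioned Gradient-Descent (IPG) Observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The IPG observer estimates the state of a nonlinear discrete-time system from a window of measurements. Chakrabarti and Chopra gave sufficient conditions for its local linear convergence when the system has no noise or inputs and the observability mapping is square. We prove their theorem by a single induction on two scalar errors, without using any convergence result for the IPG optimizer. We also show that their step-size condition, as printed, cannot be met. Our induction does not use this fact. It gives the same error bound under weaker conditions on the step-size and on the motion of the state between samples, and we verify those conditions on a nonlinear example.

## I. Introduction

We study state estimation for the noise-free system
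$$x_{k+1}=F(x_k),\qquad y_k=h(x_k),\qquad k\ge 1, \tag{1}$$
with state $x_k\in\mathbb R^n$ and measurement $y_k\in\mathbb R^p$. For $k\ge N$, let $Y_k$ stack the measurements $y_{k-N+1},\dots,y_k$. Then $Y_k=H(x_{k-N+1})$, where the *observability mapping* $H$ stacks $h,\ h\circ F,\dots,h\circ F^{N-1}$. We take $n=Np$ and write $H_x$ for the Jacobian of $H$.

The Newton observer of Moraal and Grizzle [1] solves $H(w)=Y_k$ approximately at each sampling instant. The IPG observer of Chakrabarti and Chopra [2] replaces the inverse Jacobian in Newton's method by a pre-conditioner, which is updated as in the IPG optimizer [3]. It starts from $w_N^{(0)}\in\mathbb R^n$ and $K_N^{(0)}\in\mathbb R^{n\times n}$. At each $k\ge N$ it computes, for $i=0,\dots,d-1$,
$$K_k^{(i+1)}=K_k^{(i)}-\alpha^{(i)}\big(H_x(w_k^{(i)})K_k^{(i)}-I\big), \tag{2}$$
$$w_k^{(i+1)}=w_k^{(i)}-K_k^{(i)}\big(H(w_k^{(i)})-Y_k\big), \tag{3}$$
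with step-sizes $\alpha^{(i)}>0$. The step-size in (3) is one, as in the analysis of [4]. The observer then sets
$$\hat x_k=F^{N-1}(w_k^{(d)}),\qquad w_{k+1}^{(0)}=F(w_k^{(d)}),\qquad K_{k+1}^{(0)}=K_k^{(d)}. \tag{4}$$

Local linear convergence of (2)–(4) is the main theorem of [4]. Its proof applies the convergence theorem of [3] at every sampling instant. A later application to underwater robots [5] refers to [4] for convergence, and we know of no other proof.

**Summary of Our Contributions:** We give a self-contained proof of the theorem of [4], restated as Theorem 1, with the same rate and constant. We obtain it from Theorem 2, which keeps the requirements on the initial errors and on $d$, weakens those on the step-size and the motion of the state, and needs no separate eigenvalue assumption. The weakening matters because the step-size condition of [4] is inconsistent (Proposition 1), while the conditions of Theorem 2 can be satisfied.

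## II. Assumptions and Prior Results

### A. Assumptions

These are the assumptions of [4] for a system without inputs.

**Assumption 1.** There is a compact convex set $\mathcal O$ with $x_1\in\mathcal O$ and $F(\mathcal O)\subset\mathcal O$.

**Assumption 2.** We have $n=Np$, and $H$ is an injective immersion on $\mathcal O$. In particular, $H_x$ is invertible on $\mathcal O$.

**Assumption 3.** $F$ and $h$ are of class $C^2$ on $\mathbb R^n$.

**Assumption 4.** At every point, all eigenvalues of $H_x$ are positive.

We use the Euclidean norm and its induced matrix norm. Let
$$\delta=\|w_N^{(0)}-x_1\|,\qquad \bar\delta=\|w_N^{(d)}-x_1\|,\qquad C_k=\|x_{k+2}-x_{k+1}\|,\qquad \eta=\sup_{j\ge1}\|H_x(x_j)^{-1}\|,$$
$$\rho_N=\sup_i\|I-\alpha^{(i)}H_x(w_N^{(i)})\|,\qquad \rho=\sup_{i,\;k\ge N}\|I-\alpha^{(i)}H_x(w_k^{(i)})\|.$$
In [4] the supremum defining $\eta$ starts at $j=2$, although the proof there also uses $\eta$ at $x_1$. We include $j=1$, and cover the printed definition at the end of Section III.

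Fix a radius $R>0$ with $R\ge\delta$. Let $L,l,\gamma>0$ be Lipschitz constants of $F,H,H_x$, respectively, valid on each closed ball $B(x_j,R)$, and let $\Lambda$ bound the eigenvalues of $H_x$ there. Let $L_2$ be a Lipschitz constant of $x\mapsto H_x(x)^{-1}$ on $\mathcal O$. These constants exist by smoothness and compactness. The radius used in [4] is $1/(\mu\eta\gamma)$, which is at least $\delta$ by condition (ii) below.

### B. Prior Result on Convergence of IPG Observer

**Theorem 1** ([4, Theorem 1]). *Consider (1)–(4) under Assumptions 1–4. Let $1<\mu<1/\rho$, and suppose that:*

*(i)* $d\ge\max\{1,\ 1+\log_\mu L,\ (N-1)\log_\mu L\}$;

*(ii)* $\dfrac{\eta\gamma\delta}{2}+l\,\|K_N^{(0)}-H_x(x_1)^{-1}\|\le\dfrac1{2\mu}$;

*(iii) for all $i\ge0$,*
$$\alpha^{(i)}<\min\Big\{\frac1\Lambda,\ \min\{\varrho,D_2\}\frac{\mu^i(1-\mu\rho)}{2l\,(1-(\mu\rho)^{i+1})}\Big\},$$
*where $\bar\delta<\delta/L$, $\ \varrho<1-\rho$, $\ D_2<\frac{\eta\gamma}{2l}(1-L\bar\delta/\delta)$ and $1/\mu<1-\varrho$;*

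*(iv) for all $k\ge1$,*
$$\frac{lC_kL_2}{L\bar\delta}\le\frac{1-\rho^d}{2\mu L\bar\delta}+\frac{\eta\gamma}{2\mu^{k-1}}\Big(\rho^d-\varrho-\frac1\mu\Big);$$

*(v)* $\displaystyle lC_0L_2\le(1-\rho_N^d)\Big(\frac1{2\mu}-\frac{\eta\gamma\delta}2\Big)+\delta\Big(\frac{\eta\gamma}2-\frac{\eta\gamma L\bar\delta}{2\delta}-lD_2\Big).$

*Then*
$$\|\hat x_{N+k}-x_{N+k}\|\le\frac1{\mu^k}\|w_N^{(0)}-x_1\|\qquad\text{for all }k\ge0. \tag{5}$$

To invoke [3], the proof in [4] must recover an inequality of the form (ii) at every sampling instant. This requires estimating weighted sums of past errors, with a separate argument for the first instant.

However, (3) contracts by the factor $1/\mu$ as soon as the left side of (ii) is at most $1/\mu$, which is twice the stated bound. We use the spare $1/(2\mu)$ as a fixed allowance for the error that the inner iterations feed into the pre-conditioner. No sums then arise, and one argument covers all instants.

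## III. Convergence of IPG Observer

For $k\ge0$ and $0\le i\le d$, define the two errors
$$e_k^{(i)}=\|w_{N+k}^{(i)}-x_{k+1}\|,\qquad b_k^{(i)}=l\,\|K_{N+k}^{(i)}-H_x(x_{k+1})^{-1}\|.$$
Put $\sigma_0=\rho_N$ and $\delta_0=\delta$. For $k\ge1$, put $\sigma_k=\rho$ and $\delta_k=L\bar\delta/\mu^{k-1}$. Finally, let
$$s_k=\frac1{2\mu}-\frac{\eta\gamma}{2}\delta_k,$$
so that (ii) reads $b_0^{(0)}\le s_0$.

Several ingredients below are known. The first inequality of Lemma 1 is the usual estimate for a Newton-like step, and the second is the one-step form of the pre-conditioner estimate in [3]. The radii $\delta_k$ and the Lipschitz estimates for (4) come from [4]. Keeping an approximate inverse within a fixed distance of the true inverse is the idea of *bounded deterioration* of Broyden, Dennis and Moré [6]. What we add is the invariant (8).

**Lemma 1.** *Under Assumptions 1–3, if $i<d$ and $e_k^{(i)}\le R$, then*
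$$e_k^{(i+1)}\le\Big(\frac{\eta\gamma}2e_k^{(i)}+b_k^{(i)}\Big)e_k^{(i)}, \tag{6}$$
$$b_k^{(i+1)}\le\sigma_kb_k^{(i)}+l\eta\gamma\,\alpha^{(i)}e_k^{(i)}. \tag{7}$$

*Proof.* Write $x=x_{k+1}$, $w=w_{N+k}^{(i)}$, $A=H_x(x)$ and $E=K_{N+k}^{(i)}-A^{-1}$. Since $Y_{N+k}=H(x)$, the updates (3) and (2) give
$$w_{N+k}^{(i+1)}-x=-A^{-1}\big[H(w)-H(x)-A(w-x)\big]-E\big(H(w)-H(x)\big),$$
$$K_{N+k}^{(i+1)}-A^{-1}=\big(I-\alpha^{(i)}H_x(w)\big)E+\alpha^{(i)}\big(A-H_x(w)\big)A^{-1}.$$
The square bracket equals $\int_0^1\big(H_x(x+t(w-x))-A\big)(w-x)\,dt$, so its norm is at most $\frac\gamma2\|w-x\|^2$. Taking norms in the two identities gives (6) and (7). ∎

**Theorem 2.** *Consider (1)–(4) under Assumptions 1–3. Let $\mu>1$ and $\rho<1$. Suppose that (i) and (ii) hold, together with*

*(iii′)* $\ l\eta\gamma\delta\,\alpha^{(i)}\le\dfrac{1-\rho}{2\mu}\,\mu^i\ $ *for $0\le i<d$;*

*(iv′)* $\ lL_2C_k\le s_{k+1}-\sigma_k^ds_k\ $ *for $k\ge0$.*

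*Then (5) holds. The same is true if $\eta,\rho_N,\rho$ are replaced throughout by upper bounds satisfying $\rho_N\le\rho<1$.*

*Proof.* We show, by induction in the order in which the observer computes its iterates, that
$$\mu^ie_k^{(i)}\le\delta_k\le\frac{\delta}{\mu^k},\qquad b_k^{(i)}\le\frac1{2\mu}+\sigma_k^is_k. \tag{8}$$
For $k=i=0$ this follows from (ii). Whenever (8) holds, we have $e_k^{(i)}\le\delta\le R$ and $s_k\ge s_0\ge0$.

**Part 1: from $(k,i)$ to $(k,i+1)$.** By (8), the factor in (6) is at most
$$\frac{\eta\gamma}2\delta_k+\frac1{2\mu}+s_k=\frac1\mu .$$
Hence $e_k^{(i+1)}\le e_k^{(i)}/\mu$. Since $e_k^{(i)}\le\delta/\mu^i$ and $\sigma_k\le\rho$, (7) and (iii′) give
$$b_k^{(i+1)}\le\sigma_k\Big(\frac1{2\mu}+\sigma_k^is_k\Big)+\frac{1-\sigma_k}{2\mu}=\frac1{2\mu}+\sigma_k^{i+1}s_k .$$

**Part 2: from $(k,d)$ to $(k+1,0)$.** Condition (i) gives $L\le\mu^{d-1}$, so $Le_k^{(d)}\le\delta_k/\mu$. By definition, $\delta_{k+1}$ is the left side of this inequality if $k=0$, and the right side if $k\ge1$. Therefore (4) and (iv′) give
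$$e_{k+1}^{(0)}\le Le_k^{(d)}\le\delta_{k+1}\le\frac{\delta_k}{\mu},\qquad b_{k+1}^{(0)}\le b_k^{(d)}+lL_2C_k\le\frac1{2\mu}+s_{k+1}.$$
This completes the induction.

**Part 3: the state estimate.** For $0\le j\le N-1$, condition (i) gives $L^j\le\max\{1,L^{N-1}\}\le\mu^d$. By (8), $L^je_k^{(d)}\le\delta/\mu^k\le R$. The successive images $F^j(w_{N+k}^{(d)})$ thus stay in the balls $B(x_{k+1+j},R)$, on which $F$ is $L$-Lipschitz, and
$$\|\hat x_{N+k}-x_{N+k}\|\le L^{N-1}e_k^{(d)}\le\delta/\mu^k.\qquad∎$$

*Proof of Theorem 1.* Since $\alpha^{(0)}>0$, condition (iii) forces $\varrho,D_2>0$. Since $0\le\mu\rho<1$, it also gives $2l\alpha^{(i)}\le(1-\rho)\mu^i$. Condition (ii) gives $\eta\gamma\delta\le1/\mu$, and the product of these two inequalities is (iii′).

Condition (iv), multiplied by $L\bar\delta$, and condition (v) read
$$lL_2C_k\le s_{k+1}-\rho^ds_k-\frac{\eta\gamma}2\varrho\,\delta_k\quad(k\ge1),\qquad lL_2C_0\le s_1-\rho_N^ds_0-l\delta D_2 .$$
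Dropping the last term of each gives (iv′). So Theorem 2 applies. ∎

The proof is now complete. The rest of this section discusses the hypotheses.

**Step-size:** The factor $\delta$ in (iii′) allows a fixed step-size once the initial error is small. Condition (iii) lacks this factor and is too restrictive.

**Proposition 1.** *Under Assumptions 1–3, if $\mu>1$ and $\mu\rho<1$, then condition (iii) cannot hold.*

*Proof.* The map $H$ is $l$-Lipschitz on a ball containing $w_N^{(0)}$, so $\|H_x(w_N^{(0)})\|\le l$. The triangle inequality gives $1=\|I\|\le\rho+\alpha^{(0)}l$. But (iii) at $i=0$ requires $\alpha^{(0)}l<\varrho/2<(1-\rho)/2$. Together these contradict $\rho<1$. ∎

Thus Theorem 1, read literally, is also vacuously true. Neither the proof of Theorem 2 nor the deduction of Theorem 1 from it uses this contradiction.

**Condition (iv′):** Assume the other hypotheses of Theorem 2. Part 1 at $k=0$ does not use (iv′) and gives $\bar\delta\le\delta/\mu^d$. Hence $\delta_{k+1}\le\delta/\mu$ and $s_{k+1}\ge(1-\eta\gamma\delta)/(2\mu)$ for all $k\ge0$. Since also $s_k\le1/(2\mu)$, condition (iv′) follows from
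$$2\mu lL_2\sup_kC_k+\rho^d+\eta\gamma\delta\le1. \tag{9}$$

**Example:** Let $n=p=N=1$, $F(x)=\sin4x$, $h(x)=x+0.05\sin x$ and $\mathcal O=[-1,1]$. We may take $L=4$, $l=1.05$, $\gamma=L_2=0.05$ and $\eta=1$, and we have $C_k\le2$. Choose $\mu=2$, $d=3$, $\alpha^{(i)}=0.9$ and $K_1^{(0)}=1$. Since $|1-0.9H_x|\le0.15$ on $\mathbb R$, we may take $\rho_N=\rho=0.15$. For any $x_1\in\mathcal O$ and $\delta\le1$:

- Condition (i) holds with equality.
- The left side of (ii) is at most $0.075<0.25$.
- The left side of (iii′) is less than $0.05<0.85/4$.
- The left side of (9) is less than $0.48$.

So Theorem 2 applies and gives $|\hat x_{1+k}-x_{1+k}|\le2^{-k}\delta$.

**Relation with Newton observer:** Under the hypotheses of Theorem 2, (8) and (iii′) bound the last term of (7) by $(1-\rho)/(2\mu^{k+1})$. Since $b_k^{(0)}\le1/\mu$, iterating (7) gives
$$l\,\|K_{N+k}^{(d)}-H_x(x_{k+1})^{-1}\|\le\frac{\rho^d}{\mu}+\frac1{2\mu^{k+1}}.$$
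This recovers the observation in [4] that the pre-conditioner approaches the inverse Jacobian as $d,k\to\infty$.

**The printed definition of $\eta$:** Suppose that the supremum defining $\eta$ omits $x_1$. Proposition 1 is unaffected, so Theorem 1 still holds. The direct proof also adapts without using Proposition 1, and only Part 1 at $k=0$ changes.

Assume the hypotheses of Theorem 1, and put $q=1/\mu$, $t=\mu\rho$, $\theta=1+q/2$ and $r=\eta\gamma\delta/2\le q/2$. We have $l\eta\ge\|H_x(x_2)\|\,\|H_x(x_2)^{-1}\|\ge1$, and (iv′) gives $lL_2C_0\le q/2$. Hence $\|H_x(x_1)^{-1}\|\le\eta+L_2C_0\le\theta\eta$, and Lemma 1 holds at $k=0$ with $\theta\eta$ in place of $\eta$. Define
$$f_0=0,\qquad f_{i+1}=\rho f_i+\frac{\theta(1-q)}{1+t+\dots+t^i}.$$
Since $\rho<q$, induction gives $f_i\le\theta(1-q^i)$. It also gives $f_i\le1$, because
$$f_1=\theta(1-q)\le\min\{1,2(1-q)\}\le(1+t)(1-qt)=(1+t)(1-\rho),$$
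where the second inequality holds by concavity in $t\in[0,1]$.

Now $e_0^{(i)}\le q^i\delta$ and $b_0^{(i)}\le\rho_N^is_0+rf_i$ follow by induction. Indeed, the factor in (6) is at most $\theta r+s_0\le q$. By (iii) and $\varrho<1-q$, the last term of (7) is at most $r\theta(1-q)/(1+t+\dots+t^i)$. As $rf_i\le q/2$, this proves (8) for $k=0$.

## IV. Conclusion

For noise-free systems without inputs and with $n=Np$, the convergence theorem of [4] follows from two one-step inequalities and the invariant (8). The argument requires no convex cost function and no symmetry of $H_x$. It also replaces an unsatisfiable step-size condition by one that holds for small initial errors whenever $\rho$ has a fixed bound below one. Measurement noise and non-square observability mappings are not treated here.
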